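# On the maximal order of Jarratt-type methods with rational coefficients

Claude

*Autonomous unpublished manuscript*

## Abstract

Jarratt's method obtains order four from one function value and two derivative values, and Brent's methods obtain order $2n$ from one function value and $n$ derivative values. We show that this doubling cannot be continued with rational coefficients. We consider methods without memory whose step begins with $f(x)$ and $f'(x)$ and consists of finitely many evaluations of $f$ and $f'$, arithmetic operations and sign tests. With rational constants, one function value and $n\ge2$ derivative values, the maximal order lies between $n+2$ and $n+3\lceil\log_2n\rceil+1$, and it is less than $2n$ for $n\ge3$. The order $n+2$ is attained in Banach spaces with one inverse. For scalar equations, any fixed number $a$ of function values and constants from any fixed finitely generated real field, the maximal order is $\gamma_an^a+O(n^{a-1}\log n)$. The constant $\gamma_a$ is explicit, does not depend on the field, and is smaller than unrestricted real constants allow. The proof is $p$-adic. It also shows that an $n$-point quadrature rule on $[0,1]$ with rational nodes, or an $n$-stage Runge–Kutta method with rational abscissae, has order at most $n+O(\log n)$.

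**MSC:** 65H05; 65J15; 65D32; 65L06; 11S05

**Keywords:** Jarratt method; multipoint methods; maximal order; Banach space; rational quadrature; $p$-adic numbers

## 1 Introduction

This paper deals with the iterative computation of a solution $x^*$ of

$$F(x)=0, \tag{1.1}$$

where $F$ is a smooth operator from an open subset of a real Banach space $\mathcal X$ into a Banach space $\mathcal Y$, and $F'(x^*)$ has a bounded inverse. We write $f$ for $F$ when $\mathcal X=\mathcal Y=\mathbb R$.

The basic question about multipoint methods is how high an order can be obtained from given evaluations. If only their total number $N$ is prescribed, the answer for scalar equations is $2^{N-1}$, as conjectured by Kung and Traub [4] and proved by Colbrook [5]; see [6] for systems. When derivatives are the cheaper data, one wants few values of $F$ and many of $F'$. The model for such methods is Jarratt's [3]. Its inverse-free form (JM), studied by Argyros, Chen and Qian [2] and by Argyros, Cho and Khattri [1], maps $x$ to $x_+$ by

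$$\begin{aligned}
y&=x-F'(x)^{-1}F(x),\\
\mathcal B&=F'(x)^{-1}\Big(F'\big(x+\tfrac23(y-x)\big)-F'(x)\Big),\\
x_+&=y-\tfrac34\mathcal B\big(\mathcal I-\tfrac32\mathcal B\big)(y-x).
\end{aligned}\tag{1.2}$$

One additional derivative value raises the order from two to four. Brent [7, 8] showed, for scalar equations, that every further derivative value can add two more. His order $2n$ for $n$ derivative values is optimal; see [8, 9].

This gain requires the constants to be exact. Table 2 of [1] illustrates the point unintentionally. The iterates of (JM) listed there converge only quadratically, at precisely the rate produced by rounding $2/3$ to double precision (Example 3.9). For (JM) the remedy is to divide by the integer $3$. Brent's constants, however, are zeros of Jacobi polynomials. We are led to ask what order is possible for formulas with rational coefficients, or with any fixed finite supply of constants.

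Let $\rho_{\mathbb K}(a,n)$ be the maximal order of a method that starts from $f(x)$ and $f'(x)$ and uses $a$ values of $f$, $n$ values of $f'$, arithmetic operations, sign tests and constants from a field $\mathbb K\subseteq\mathbb R$ (Definition 2.1). We prove that

$$n+2\le\rho_{\mathbb Q}(1,n)\le n+3\lceil\log_2n\rceil+1\qquad(n\ge2), \tag{1.3}$$

and that the order $2n$ is attainable over $\mathbb Q$ only in the cases of Newton and Jarratt, $n=1,2$ (Theorem 3.6). More generally, for fixed $a$ and fixed finitely generated $\mathbb K$,

$$\rho_{\mathbb K}(a,n)=\gamma_an^a+O(n^{a-1}\log n),\qquad \gamma_1=1,\quad\gamma_2=\tfrac12,\quad\gamma_3=\tfrac18,\ \ldots \tag{1.4}$$

(Theorem 3.7). The leading term is attained by plain interpolation, with each evaluation made essentially at the current approximation. Thus special points such as $x+\frac23(y-x)$ affect only lower-order terms over a fixed field of this kind, although over $\mathbb R$ they increase the leading term for every $a$. The logarithm in (1.3) cannot be removed uniformly over the real number fields that embed in $\mathbb Q_2$, all of which obey the same bound (Proposition 3.8).

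Rational iterations with two evaluations were studied in [10]. Bounding the order by two functions with identical data is a classical technique [11, 12], and the role of orthogonality conditions is known from [7]. The new ingredient is Lemma 3.2: a polynomial of degree $n$ with all its zeros in a fixed $p$-adic field has only $O(\log n)$ vanishing initial moments.

The closest work on that question is by Sawa and Uchida [13, 14]. They prove nonexistence theorems, partly by $2$-adic arguments, for rational $n$-point rules of degree $2n-2$ for classical weights. Rules with rational nodes are constructed in [17], and the different problem of equal weights is treated in [15, 16]. We know of no earlier bound of the form $(2-c)n$, $c>0$, for rules with rational nodes and arbitrary weights.

## 2 Order analysis of Jarratt-type methods

We first specify the class of methods and then prove the lower bounds.

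**Definition 2.1** Let $\mathbb K$ be a subfield of $\mathbb R$ and let $a,n\ge1$. A *$\mathbb K$-method of type $(a,n)$* is a finite program without loops, with input $x$ and output $x_+$. An instruction may:

- introduce a constant from $\mathbb K$;
- add, subtract, multiply or divide earlier results;
- branch according to whether an earlier result is negative, zero or positive;
- evaluate $f$ or $f'$ at an earlier result, called a *node*.

The first two evaluations are $f(x)$ and $f'(x)$. Including these, each branch has at most $a$ evaluations of $f$ and at most $n$ of $f'$.

For $u=(u_0,\dots,u_D)\in\mathbb R^{D+1}$ put

$$f_u(t)=\sum_{j=1}^Du_j(t-u_0)^j. \tag{2.1}$$

The method has *order* $\rho$ if, for all large $D$ and almost all $u$, it is defined on $f_u$ for all $x\ne u_0$ near $u_0$ and satisfies $x_+-u_0=O(|x-u_0|^\rho)$. The supremum of these orders over all $\mathbb K$-methods of type $(a,n)$ is $\rho_{\mathbb K}(a,n)$.

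The methods constructed below have their order for every smooth function with a simple zero. Our results are therefore unchanged if this stronger property is required. The upper bounds also apply to every formula for operator equations that, like (1.2), reduces to a $\mathbb K$-method on the real line.

For a nonzero polynomial $P$ over a field of characteristic zero, let

$$\ell(P)=\min\Big\{l\ge0:\int_0^1P(t)t^l\,dt\ne0\Big\}, \tag{2.2}$$

where the integral is the linear functional $t^j\mapsto1/(j+1)$. For real $P$ we have $\ell(P)\le\deg P$, since $\int_0^1P^2>0$. Division by $P$ gives the familiar fact that the interpolatory rule on $[0,1]$ with $n$ distinct nodes and node polynomial $P$ has degree of exactness $n+\ell(P)-1$.

The following construction turns such a rule into a method of the same kind as (JM).

**Theorem 2.2** *Let $c_1=0,c_2,\dots,c_n$ be distinct elements of $\mathbb K\setminus\{1\}$. For $m\le n$, let $w_{m1},\dots,w_{mm}$ be the weights of the interpolatory rule on $[0,1]$ with nodes $c_1,\dots,c_m$, and put $\omega_m(t)=\prod_{i\le m}(t-c_i)/(1-c_i)$. Suppose that the $n$-point rule is exact up to degree $d\ge n-1$. Set $\phi_0(t)=x$ and, for $j=1,\dots,d+1$ and $m=\min\{j,n\}$,*

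$$\begin{aligned}
z_m&=\phi_{m-1}(c_m),\\
\delta_j&=-F'(x)^{-1}\Big(F(x)+\sum_{i=1}^mw_{mi}F'(z_i)\phi_{j-1}'(c_i)\Big),\\
\phi_j(t)&=\phi_{j-1}(t)+\omega_m(t)\delta_j.
\end{aligned}\tag{2.3}$$

*If $F$ is of class $C^{d+2}$ near $x^*$ and $F'(x^*)$ has a bounded inverse, then $x_+=\phi_{d+1}(1)$ satisfies*

$$\|x_+-x^*\|=O(\|x-x^*\|^{d+2}).$$

*The method uses one value of $F$, $n$ values of $F'$, one inverse and constants from $\mathbb K$.*

*Proof* Put $\varepsilon=\|x-x^*\|$, and fix a compact interval containing $1$ and all $c_i$. We prove by induction that

$$\delta_i=O(\varepsilon^i)\quad(1\le i\le j),\qquad F(\phi_j(1))=O(\varepsilon^{j+1}). \tag{2.4}$$

This holds for $j=0$. Assume it for $j-1$. The polynomial multiplying $\delta_i$ has degree at most $i$, so $\phi_{j-1}^{(l)}=O(\varepsilon^l)$ on the interval for every $l\ge1$. The chain rule gives $(F\circ\phi_{j-1})^{(j+1)}=O(\varepsilon^{j+1})$.

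Corrections made after the choice of $z_i$ vanish at $c_i$, so $\phi_{j-1}(c_i)=z_i$ for $i\le m$. The sum in (2.3) is thus a rule, exact up to degree $j-1$, applied to $(F\circ\phi_{j-1})'$. Since $\phi_{j-1}(0)=x$, Taylor's formula yields

$$F'(x)\delta_j=-F(\phi_{j-1}(1))+O(\varepsilon^{j+1}).$$

Hence $\delta_j=O(\varepsilon^j)$, and

$$F(\phi_j(1))=F(\phi_{j-1}(1))+F'(x)\delta_j+O(\varepsilon\|\delta_j\|)=O(\varepsilon^{j+1}).$$

This proves (2.4). Finally, $\|y-x^*\|=O(\|F(y)\|)$ for $y$ near $x^*$. □

**Remarks 2.3** Two choices of nodes are of interest.

Case 1. Let $n\ge2$, and take distinct rationals $c_1=0,\dots,c_{n-1}$ close to $0$. With $R=\prod_{i<n}(t-c_i)$, the rational number $c_n=\int_0^1tR\,/\int_0^1R$ is close to $n/(n+1)$, and the rule is exact up to degree $n$. Therefore

$$\rho_{\mathbb Q}(1,n)\ge n+2. \tag{2.5}$$

For $n=2$ we get $c_2=\frac23$, $\delta_1=y-x$, $\delta_2=-\frac34\mathcal B\delta_1$ and $\delta_3=-\frac32\mathcal B\delta_2$. This is exactly (JM).

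Case 2. The Radau nodes give $d=2n-2$ and hence Brent's order $2n$. Composing $a$ such steps gives

$$\rho_{\mathbb R}(a,n)\ge(2\lfloor n/a\rfloor)^a. \tag{2.6}$$

We next define the constant in (1.4). Let

$$T(\beta)=\begin{pmatrix}\beta&1\\ \beta^2/2&\beta\end{pmatrix},$$

let $\Psi_a(\beta_1,\dots,\beta_a)$ be the upper left entry of $T(\beta_a)\cdots T(\beta_1)$, and put

$$\gamma_a=\max\Big\{\Psi_a(\beta_1,\dots,\beta_a):\beta_j\ge0,\ \sum_j\beta_j=1\Big\}. \tag{2.7}$$

**Lemma 2.4** *The polynomial $\Psi_a$ is homogeneous of degree $a$ with nonnegative coefficients. Moreover, $\gamma_1=1$, $\gamma_2=\frac12$, $\gamma_3=\frac18$ and*

$$a^{-a}\le\gamma_a\le(e^{2/3}/a)^a<(2/a)^a. \tag{2.8}$$

*Proof* Homogeneity follows from $T(\lambda\beta)=\lambda\Delta T(\beta)\Delta^{-1}$ with $\Delta=\operatorname{diag}(1,\lambda)$. On the simplex,

$$\Psi_1=1,\qquad\Psi_2=\tfrac12(1-\beta_2^2),\qquad\Psi_3=\tfrac12\beta_1(1-\beta_1-\beta_3^2),$$

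which gives the three values. The lower bound in (2.8) follows from $\Psi_a\ge\beta_1\cdots\beta_a$.

For the norm $\max\{|y_1|,\frac32|y_2|\}$ and $\beta\ge0$ we have

$$\|T(\beta)\|=\max\{\beta+\tfrac23,\ \beta+\tfrac34\beta^2\}\le e^{\beta-1/3}.$$

Indeed, $1+y\le e^y$ handles the first entry. The maximum of $(\beta+\frac34\beta^2)e^{-\beta}$ is attained at $(1+\sqrt{13})/3$ and is less than $0.712<e^{-1/3}$. Thus $\Psi_a\le e^{2a/3}$ when $\sum\beta_j=a$. □

**Theorem 2.5** *For $n>a\ge1$ we have $\rho_{\mathbb Q}(a,n)\ge\gamma_a(n-a)^a$.*

*Proof* Let $\beta$ attain (2.7), and put $b_j=\lceil\beta_j(n-a)\rceil$. Then $\sum b_j\le n$. Also $b_1\ge1$, because $\beta_1$ divides $\Psi_a$. We make $b_j$ derivative evaluations after the $j$th function evaluation, starting with $f(x)$ and $f'(x)$.

Put $\varepsilon=|x-x^*|$. Suppose that the latest function node is $x_j=x^*+O(\varepsilon^{\sigma_j})$, and that the derivative nodes so far are distinct points $z_i=x^*+O(\varepsilon^{\nu_i})$, $i\le m$. Initially $\sigma_1=\nu_1=1$. Let $R$ interpolate $f'$ at the $z_i$, and set

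$$g(t)=f(x_j)+\int_{x_j}^tR(s)\,ds.$$

Newton's interpolation formula shows that $g$ has bounded coefficients, and $g'(x)=f'(x)$. Its remainder term gives $g(x^*)=O(\varepsilon^\tau)$, where

$$\tau=\sigma_j+\sum_{i=1}^m\min\{\nu_i,\sigma_j\}. \tag{2.9}$$

A fixed number of Newton steps for $g$, started at $x$, therefore produces a point $x^*+O(\varepsilon^\tau)$. We take it as the next node or as the output, and assign it the exponent $\tau$. A new derivative node is made distinct from the earlier ones by adding $hf(x)^\tau$ with a suitable $h\in\{0,\dots,n\}$. This defines a $\mathbb Q$-method.

The assigned exponents are nondecreasing, since (2.9) cannot decrease when $\sigma_j$ increases or a term is added. Let $S_j$ be the sum of the exponents of the derivative nodes preceding $x_j$. After $x_j$ and $i$ further derivative nodes, (2.9) equals $S_j+(i+1)\sigma_j$. Writing $\sigma_{a+1}$ for the exponent of the output, we get

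$$\sigma_{j+1}=(b_j+1)\sigma_j+S_j,\qquad S_{j+1}=\tfrac12b_j(b_j+1)\sigma_j+(b_j+1)S_j.$$

Since $(\sigma_1,S_1)=(1,0)$, it follows that $\sigma_{a+1}\ge\Psi_a(b_1,\dots,b_a)\ge\gamma_a(n-a)^a$. □

## 3 Order analysis of Jarratt-type methods using $p$-adic numbers

We now prove the upper bounds, for the following fields of constants.

**Definition 3.1** A subfield of $\mathbb R$ is *admissible* if it embeds, as an abstract field, in a finite extension of $\mathbb Q_p$ for some prime $p$.

Every finitely generated subfield is admissible. It embeds in $\overline{\mathbb Q}_2$, which is algebraically closed and of infinite transcendence degree over $\mathbb Q$, and the images of its generators lie in a finite extension of $\mathbb Q_2$. The field generated by all real algebraic numbers of degree at most a given bound is also admissible, because $\mathbb Q_2$ has only finitely many extensions of each degree.

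**Lemma 3.2** *Let $E$ be a finite extension of $\mathbb Q_p$, with normalized valuation $v$ and a residue field of $q$ elements. Let $P\in E[t]$ be nonzero, of degree $m$, with all its zeros in $E$. Let $r\ge0$ be an integer, put $k=(q+1)r+q-2$, and assume that*

$$v(j)\le r\qquad(1\le j\le m+k+1). \tag{3.1}$$

*Then $\ell(P)\le k$.*

*Proof* Let $\mathfrak o$ be the valuation ring and $\pi$ a uniformizer. Let $\mathcal R\subset\mathfrak o$ be a set of residue representatives containing $0$ and $1$. After multiplying $P$ by a constant, we may write

$$P=P_\infty\prod_{b\in\mathcal R}P_b.$$

Here $P_\infty=\prod(1-t/c)$ is taken over the zeros $c\notin\mathfrak o$, and $P_b=\prod(t-c)$ over the zeros $c\in b+\pi\mathfrak o$, with multiplicities. Put $m_b=\deg P_b$.

Suppose that $U(s)=\prod_i(1-y_is)$ with all $y_i\in\pi\mathfrak o$, and let $\widetilde U$ be the Taylor polynomial of order $r$ of $1/U$. Both belong to $\mathfrak o[\pi s]$, and $U\widetilde U-1$ has no terms of degree at most $r$. Hence

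$$U\widetilde U\equiv1\pmod{\pi^{r+1}}, \tag{3.2}$$

however large the degree of $U$ may be.

Apply (3.2) to $P_\infty$ with $s=t$. For $P_b$, apply it with $s=1/(t-b)$ and $y_i=c_i-b$, where the $c_i$ are the zeros of $P_b$, and multiply by $(t-b)^{m_b+r}$. We obtain $V_\infty,V_b\in\mathfrak o[t]$ of degree at most $r$ such that

$$P_\infty V_\infty\equiv1,\qquad P_bV_b\equiv(t-b)^{m_b+r}\pmod{\pi^{r+1}}.$$

The product $V$ of these $q+1$ multipliers has degree at most $(q+1)r$, and

$$PV\equiv W:=\prod_{b\in\mathcal R}(t-b)^{m_b+r}\pmod{\pi^{r+1}}. \tag{3.3}$$

Differences of distinct elements of $\mathcal R$ are units. By the Chinese remainder theorem in $\mathfrak o[t]$, there is a polynomial $H$ of degree less than $\deg W+q$ with

$$H\equiv1\pmod{(t-1)^{m_1+r+1}},\qquad H\equiv0\pmod{(t-b)^{m_b+r+1}}\quad(b\ne1).$$

Then $H'=WG$ with $G\in\mathfrak o[t]$ and $\deg G\le q-2$. Moreover,

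$$\int_0^1WG\,dt=H(1)-H(0)=1.$$

By (3.3), $PVG-WG$ has its coefficients in $\pi^{r+1}\mathfrak o$, and its degree is at most $m+k$. By (3.1), its integral lies in $\pi\mathfrak o$. Therefore $\int_0^1PVG\,dt\ne0$. Since $\deg(VG)\le k$, the lemma follows. □

**Corollary 3.3** *Let $n\ge2$, and let $P\in\mathbb K[t]$ be nonzero, of degree at most $n$, with all its zeros in $\mathbb K\subseteq\mathbb R$.*

(1) *If $\mathbb K$ is admissible, then $\ell(P)\le C_{\mathbb K}\log n$, where $C_{\mathbb K}$ depends only on $\mathbb K$.*

(2) *If $\mathbb K$ embeds in $\mathbb Q_2$, then $\ell(P)\le3\lceil\log_2n\rceil$.*

(3) *A quadrature rule for $\int_0^1$ with $n$ rational nodes and arbitrary real weights has degree less than $n+3\lceil\log_2n\rceil$. An $n$-stage Runge–Kutta method with rational abscissae has order at most $n+3\lceil\log_2n\rceil$.*

*Proof* A field embedding does not change $\ell(P)$. Since $v(j)\le v(p)\log_pj$, condition (3.1) holds for $r=\lceil C\log n\rceil$ with $C$ depending only on $E$. This proves (1).

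For (2), take $q=2$ and $r=\lceil\log_2n\rceil$, so that $k=3r$. If $n\ge9$, then $3r+1<2^r$. Hence $n+3r+1<2^{r+1}$, and (3.1) holds. If $2\le n\le8$, then $\ell(P)\le n\le3r$.

A rule with node polynomial $P$ assigns the value zero to $Pt^{\ell(P)}$, so it is not exact for that polynomial. The weights and abscissae of a Runge–Kutta method of order $\rho$ form a rule that is exact up to degree $\rho-1$. This gives (3). □

To apply this to iterations, we first reduce a program to one branch. Fix an admissible field $\mathbb K$ and a $\mathbb K$-method of type $(a,n)$ and order $\rho$. Take $D$ in (2.1) sufficiently large. The degrees of the polynomials constructed below are bounded in terms of $a$, $n$ and $\mathbb K$ alone.

Run each branch formally on $f_u$ with $x=u_0+\varepsilon$, stopping at any division by the zero function. Every result $w$ lies in $\mathbb K(u,\varepsilon)$. Each nonzero member of the finite list of all $w$ and all $w-u_0$ has the form

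$$\varepsilon^\nu\frac{A(u,\varepsilon)}{B(u,\varepsilon)},\qquad\nu\in\mathbb Z,\quad A(u,0)B(u,0)\not\equiv0, \tag{3.4}$$

with polynomials $A$ and $B$. Choose $\xi\in\mathbb Q^{D+1}$ with $\xi_1\ne0$ at which none of the products $A(u,0)B(u,0)$ vanishes.

For $u$ in a neighborhood $\mathcal U$ of $\xi$ and $0<\varepsilon<\varepsilon_0$, each function (3.4) has constant sign, and its modulus lies between two fixed positive multiples of $\varepsilon^\nu$. All these runs therefore follow one branch. That branch is not stopped, since the method is defined for almost all $u$ and small $\varepsilon$.

For a result $w$ on this branch, its *accuracy* $\nu(w)$ is the exponent in (3.4) for $w-u_0$, or $\infty$ if $w=u_0$. Thus

$$\rho\le\nu(x_+). \tag{3.5}$$

Let $\operatorname{ord}$ denote the order at $\varepsilon=0$ on $\mathbb K(\varepsilon)$, and let $\mathcal O$ be the ring of elements of nonnegative order. Consider a result $w$ obtained from the first $j\ge1$ function values and the first $m$ derivative values. At $u=\xi$, write the corresponding nodes as

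$$\xi_0+x_1,\dots,\xi_0+x_j\qquad\text{and}\qquad\xi_0+z_1,\dots,\xi_0+z_m.$$

The $x_h$ and $z_i$ lie in $\mathbb K(\varepsilon)$, and their orders are the accuracies of the nodes. We have $x_1=\varepsilon$ and, if $m\ge1$, $z_1=\varepsilon$.

**Lemma 3.4** *Let $H\in\mathcal O[t]$ have degree at most $D$ and satisfy*

$$H(x_h)=0\quad(h\le j),\qquad H'(z_i)=0\quad(i\le m),\qquad H(0)=\varepsilon^\tau, \tag{3.6}$$

*where $\tau\ge1$. Then $\nu(w)\le\tau$.*

*Proof* The coefficients of $H$ stay bounded as $\varepsilon\to0$. For small $\lambda>0$, the polynomial $g(t)=f_\xi(t)+\lambda H(t-\xi_0)$ therefore has a simple zero $\alpha$ with

$$C^{-1}\lambda\varepsilon^\tau\le|\alpha-\xi_0|\le C\lambda\varepsilon^\tau,$$

where $C$ is independent of $\lambda$ and of small $\varepsilon$. Fix $\lambda$ so small that $|\alpha-\xi_0|\le\varepsilon/2$ and that $g=f_u$ with $u\in\mathcal U$ and $u_0=\alpha$.

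Start the method at $x=\xi_0+\varepsilon$ on both $f_\xi$ and $g$. By (3.6), the two runs receive the same first $j$ function values and $m$ derivative values, and so compute the same $w$. Since $\varepsilon/2\le x-\alpha\le3\varepsilon/2$, the uniform estimate for (3.4) gives

$$|\alpha-\xi_0|\le|w-\alpha|+|w-\xi_0|=O(\varepsilon^{\nu(w)}).$$

If $\nu(w)=\infty$, the right side is zero, which is impossible. Letting $\varepsilon\to0$ proves the claim. □

**Proposition 3.5** *Put $\sigma_h=\operatorname{ord}x_h$ and $\nu_i=\max\{\operatorname{ord}z_i,0\}$. All accuracies are finite, and the following hold.*

(1) *$\nu(w)\le(2m+j)\max_h\sigma_h$.*

(2) *There is $L\ge1$, depending only on $a$, $n$ and $\mathbb K$, with $L=O(\log n)$ for fixed $a$ and $\mathbb K$, such that $\sigma_1<\dots<\sigma_j$ implies*

$$\nu(w)\le L\sigma_j+\sum_{i=1}^m\min\{\nu_i,\sigma_j\}. \tag{3.7}$$

(3) *If $j=1$ and $m\ge1$, there is a nonzero $P_1\in\mathbb K[s]$ of degree at most $m$, with all its zeros in $\mathbb K$, such that $P_1(1)=0$ and*

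$$\nu(w)\le\deg P_1+\ell(P_1)+1. \tag{3.8}$$

*Proof* By induction along the program we may assume that the earlier nodes have finite accuracy. Part (1) then shows that $w$ does too.

(1) Let $\sigma=\max_h\sigma_h$, $X_h=x_h/\varepsilon^\sigma$ and $Z_i=z_i/\varepsilon^\sigma$. The polynomials

$$\Pi(s)=\prod_h\Big(1-\frac s{X_h}\Big)\prod_{\operatorname{ord}Z_i\le0}\Big(1-\frac s{Z_i}\Big)^2,\qquad Q(s)=s\prod_{\operatorname{ord}Z_i>0}(s-Z_i)^2$$

belong to $\mathcal O[s]$. Modulo $\varepsilon$, the monic polynomial $Q$ is a power of $s$, while $\Pi(0)=1$. Multiplication by $\Pi$ on the free $\mathcal O$-module $\mathcal O[s]/(Q)$ thus has unit determinant. Choose $G\in\mathcal O[s]$ with $\deg G<\deg Q$ and $\Pi G\equiv1\pmod Q$. Then $\deg(\Pi G)\le2m+j$, and

$$H(t)=\varepsilon^{(2m+j)\sigma}(\Pi G)(t/\varepsilon^\sigma)$$

satisfies the hypotheses of Lemma 3.4 with $\tau=(2m+j)\sigma$.

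(2) Set

$$P(t)=\prod_{\nu_i>0}(t-z_i)\prod_{\nu_i=0}(1-t/z_i)\in\mathcal O[t],\qquad\theta_h=\sum_{i=1}^m\min\{\nu_i,\sigma_h\}.$$

Examining each factor shows that

$$P(x_hs)=\varepsilon^{\theta_h}\big(P_h(s)+O(\varepsilon)\big), \tag{3.9}$$

where $P_h$ is a product of $m$ nonzero polynomials of degree at most one over $\mathbb K$.

Define integers $l_j<l_{j-1}<\dots<l_1$ by

$$l_j=\ell(P_j),\qquad l_h=l_{h+1}+1+\ell\big(s^{l_{h+1}+1}P_h\big).$$

Then $\int_0^1P_hs^{l_h}\,ds\ne0$ for every $h$. At most $a$ applications of Corollary 3.3(1) give $l_1+1\le L$, with $L$ as in the statement.

Consider the $j\times j$ matrix $M$ with entries

$$M_{hk}=\int_0^{x_h}P(t)t^{l_k}\,dt=x_h^{l_k+1}\int_0^1P(x_hs)s^{l_k}\,ds.$$

By (3.9),

$$\operatorname{ord}M_{hk}\ge\mu_{hk}:=\theta_h+(l_k+1)\sigma_h,$$

with equality when $h=k$. The $\sigma_h$ increase strictly and the $l_h$ decrease strictly. By the rearrangement inequality, the identity is the only permutation $\varsigma$ that minimizes $\sum_h\mu_{h,\varsigma(h)}$. Consequently

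$$\operatorname{ord}\det M=\sum_h\mu_{hh},$$

and the cofactor of $M_{hk}$ has order at least $\operatorname{ord}\det M-\mu_{hk}$.

The largest $\mu_{hk}$ is $\tau=\theta_j+(l_1+1)\sigma_j$. Hence the solution of $Mg=\varepsilon^\tau(1,\dots,1)^T$ lies in $\mathcal O^j$. The polynomial

$$H(t)=\varepsilon^\tau-\int_0^tP(s)\sum_{k=1}^jg_ks^{l_k}\,ds$$

belongs to $\mathcal O[t]$, has degree at most $n+L$ and satisfies (3.6). Lemma 3.4 gives

$$\nu(w)\le\theta_j+(l_1+1)\sigma_j, \tag{3.10}$$

which implies (3.7).

(3) Here $\sigma_1=1$, so $\theta_1=\deg P_1$ and $l_1=\ell(P_1)$. The node $z_1=\varepsilon$ contributes the factor $s-1$ to $P_1$. Now (3.8) is (3.10). □

**Theorem 3.6** *Let $\mathbb K\subseteq\mathbb R$ embed in $\mathbb Q_2$, as $\mathbb Q$ does. Then*

$$n+2\le\rho_{\mathbb K}(1,n)\le n+3\lceil\log_2n\rceil+1\qquad(n\ge2). \tag{3.11}$$

*Moreover, $\rho_{\mathbb Q}(1,n)=2n$ for $n=1,2$, whereas $\rho_{\mathbb Q}(1,n)\le2n-1$ for $n\ge3$. In particular, $\rho_{\mathbb Q}(1,3)=5$.*

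*Proof* The lower bound is (2.5). The upper bound follows from (3.5), (3.8) and Corollary 3.3(2).

Suppose that a $\mathbb Q$-method of type $(1,n)$ has $\nu(x_+)\ge2n$. Since $\ell(P_1)\le\deg P_1\le n$, inequality (3.8) forces $\deg P_1=n$ and $\ell(P_1)\ge n-1$. The case $\ell(P_1)=n$ is impossible, because the shifted Legendre polynomial does not vanish at $1$. Hence $\nu(x_+)=2n$. Newton's method and (JM) attain this order for $n=1,2$.

Write $P_1(1-t)=tJ(t)$. Then $J$ has only rational zeros and is the orthogonal polynomial of degree $n-1$ for the weight $t$ on $[0,1]$. By Rodrigues' formula, up to a constant factor,

$$J(t)=\sum_{j=0}^{n-1}(-1)^j\binom{n-1}j\binom{n+j}{n-1}t^j.$$

For $n=3$ its zeros are $(6\pm\sqrt6)/10$, a contradiction.

For $n\ge4$ we use a Newton polygon, as is classical for Legendre polynomials [19]. Bertrand's postulate gives a prime $p$ with $n<p<2n-2$. The coefficient of $t^j$ has $p$-adic valuation $0$ for $j<p-n$ and $1$ for $j\ge p-n$. The polygon therefore has a side from $(p-n-1,0)$ to $(n-1,1)$. Its slope $1/(2n-p)$ is not an integer, so $J$ has an irrational zero, again a contradiction. As accuracies are integers, $\nu(x_+)\le2n-1$ for $n\ge3$. □

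**Theorem 3.7** *Fix $a\ge1$ and an admissible field $\mathbb K$, for example a finitely generated subfield of $\mathbb R$. Then, as $n\to\infty$,*

$$\rho_{\mathbb K}(a,n)=\gamma_an^a+O(n^{a-1}\log n). \tag{3.12}$$

*Consequently,*

$$\limsup_{n\to\infty}\frac{\rho_{\mathbb K}(a,n)}{\rho_{\mathbb R}(a,n)}\le\gamma_a\Big(\frac a2\Big)^a<1. \tag{3.13}$$

*Proof* Theorem 2.5 gives the lower bound in (3.12). For the upper bound, consider the function nodes on the branch selected above. The first has accuracy $1$.

Suppose that there are fewer than $a$ of them, or that their accuracies do not increase strictly. Then the running maximum of these accuracies increases at most $a-2$ times. Proposition 3.5(1) gives

$$\nu(x_+)\le(2n+a)^{a-1},$$

which suffices.

Otherwise their accuracies are $\sigma_1<\dots<\sigma_a$. Put $\sigma_{a+1}=\nu(x_+)$. Let $b_j$ be the number of derivative evaluations between the $j$th function evaluation and the next one, or the end of the program. Let $S_j$ be the sum of the $\nu_i$ over the derivative nodes preceding the $j$th function node.

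By (3.7), a result obtained after that node and $i$ further derivative nodes has accuracy at most $S_j+(i+L)\sigma_j$. Hence

$$\begin{aligned}
\sigma_{j+1}&\le(b_j+L)\sigma_j+S_j,\\
S_{j+1}&\le S_j+\sum_{i=0}^{b_j-1}\big(S_j+(i+L)\sigma_j\big)\le\tfrac12(b_j+L)^2\sigma_j+(b_j+L)S_j.
\end{aligned}$$

The matrix of these inequalities is $T(b_j+L)$, and $(\sigma_1,S_1)=(1,0)$. Therefore

$$\rho\le\Psi_a(b_1+L,\dots,b_a+L)\le\gamma_a(n+aL)^a.$$

Since $L=O(\log n)$, this proves (3.12). Finally, (3.13) follows from (2.6) and (2.8). □

The next result shows that the logarithm in (3.11) is necessary for the class of fields covered by that bound.

**Proposition 3.8** *For each $n\ge64$ there is a real number field $\mathbb K_n$ that embeds in $\mathbb Q_2$ and satisfies*

$$\rho_{\mathbb K_n}(1,n)>n+\tfrac16\log_2n.$$

*Proof* Let $v$ be the $2$-adic valuation, $k=\lfloor\frac16\log_2n\rfloor$ and $N=2^{5k}$. Put

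$$Q_0(t)=\prod_{i=1}^k(1+2it),\qquad W(t)=t^{N-k-1}Q_0(t)^{N-1}.$$

Then $\deg W+k<(k+1)N\le n$. We look for $Q=Q_0+\sum_{i=1}^k\eta_it^i$ such that

$$N\int_0^1W(t)Q(t)t^{k-h}\,dt=0\qquad(1\le h\le k). \tag{3.14}$$

The left side is $\Lambda_h(Q_0^{N-1}Q)$, where

$$\Lambda_h\Big(\sum_j\alpha_jt^j\Big)=\sum_j\frac{N\alpha_j}{N+j-h}.$$

For $j\ne h$ we have $v(N+j-h)\le|j-h|$. Indeed, this valuation equals $v(j-h)$ if $|j-h|<N$, and otherwise $N+j-h\le2(j-h)\le2^{j-h}$. If $v(\alpha_j)\ge\max\{0,j-k\}$ for all $j$, it follows that

$$\Lambda_h\Big(\sum_j\alpha_jt^j\Big)\equiv\alpha_h\pmod{2^{4k}}.$$

Since $Q_0\in\mathbb Z[2t]$, this applies to $Q_0^N$ and to $t^iQ_0^{N-1}$ for $i\le k$. Repeated squaring gives $Q_0^N\equiv1\pmod{2^{5k}}$, and $t^iQ_0^{N-1}\equiv t^i\pmod2$. Thus the linear system (3.14) for the $\eta_i$ has a matrix congruent to the identity modulo $2$ and a right side divisible by $2^{4k}$.

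These congruences persist if $W$ is replaced by a sufficiently close polynomial of degree $n-k$, in the $2$-adic sense. Keep one zero at $0$, move the other zeros by distinct negative multiples of $2^R$, and append factors $1+2^Rjt$, $j=1,2,\dots$, until the degree is $n-k$. For large $R$ we obtain a new $W\in\mathbb Q[t]$ with distinct rational zeros in $(-\infty,0]$, including $0$. For this $W$, (3.14) has a rational solution with all $v(\eta_i)\ge4k$.

The monic polynomial $y^kQ(1/y)$ is then congruent to $\prod_i(y+2i)$ modulo $2^{4k}$. At $y=-2i$, the derivative of this product is $\pm2^{k-1}(i-1)!(k-i)!$, of valuation at most $2k-2$. By Hensel's lemma, $y^kQ(1/y)$ has a zero in $-2i+2^{2k+2}\mathbb Z_2$ for each $i$. These zeros are distinct and nonzero. So $Q$ has degree $k$ and splits over $\mathbb Q_2$.

Since $W$ has constant sign on $(0,1)$, (3.14) also shows that $Q$ has $k$ simple real zeros in $(0,1)$. They generate a real number field $\mathbb K_n$ that embeds in $\mathbb Q_2$. The polynomial $WQ$ has $n$ distinct zeros in $\mathbb K_n\setminus\{1\}$, one of them $0$, and $\ell(WQ)\ge k$. Theorem 2.2 gives a method of order $n+k+1$. □

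**Example 3.9** In [1, Example 3.5], (JM) is applied to the majorant $\frac K2t^2-t+0.1$ with $K=1.8183312$. Let $d_k$ be the Newton increment at the $k$th iterate. If $2/3$ in (1.2) is replaced by a nearby number $c$, expansion at the zero gives

$$\frac{d_{k+1}}{d_k^2}\longrightarrow\frac34\Big(\frac23-c\Big)\frac K{\sqrt{1-0.2K}}.$$

For the double precision value of $2/3$ we have $\frac23-c=2^{-53}/3$, and the limit is $6.327\times10^{-17}$ to four digits. Table 1 shows that the published increments have exactly this behavior.

**Table 1** The increments in [1, Table 2] and their quotients

| $k$ | $d_k$ | $d_{k+1}/d_k^2$ |
|---|---|---|
| 2 | $4.913882\times10^{-13}$ | $6.327\times10^{-17}$ |
| 3 | $1.527672\times10^{-41}$ | $6.327\times10^{-17}$ |
| 4 | $1.476527\times10^{-98}$ | $6.327\times10^{-17}$ |
| 5 | $1.379314\times10^{-212}$ | $6.327\times10^{-17}$ |

Exact fractions restore order four for (JM). By Theorem 3.6, no choice of fractions gives order $2n$ when $n\ge3$. For $n=3$, the nodes $0,\frac13,\frac56$ with weights $\frac1{10},\frac12,\frac25$ form a rule of degree three. The resulting method (2.3) has order five in Banach spaces, which is optimal over $\mathbb Q$. Scalar fifth-order methods with these data go back to Jarratt; see [7, 8]. Table 2 lists further bounds.

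**Table 2** Orders from one function value and $n$ derivative values

| $n$ | Attained over $\mathbb Q$ | Upper bound over $\mathbb Q$ | Attained over $\mathbb R$ |
|---|---|---|---|
| 2 | 4 | 4 | 4 |
| 3 | 5 | 5 | 6 |
| 16 | 18 | 29 | 32 |
| 64 | 66 | 83 | 128 |
| 1024 | 1026 | 1055 | 2048 |

**Remarks 3.10** (1) The bounds concern fixed finite formulas. They do not apply to a procedure that recomputes irrational constants to increasing precision as the iteration proceeds.

(2) The fields in Proposition 3.8 vary with $n$. We do not know whether $\rho_{\mathbb Q}(1,n)-n$ is bounded. For $a\ge2$, our matching lower bound is for scalar equations only.

(3) Collocation at the rational nodes of Remarks 2.3 gives $n$-stage Runge–Kutta methods of order at least $n+1$. By Corollary 3.3, the maximal order with rational coefficients is therefore $n+O(\log n)$, compared with $2n$ for the Gauss methods [18].

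## 4 Conclusions

For the methods of Definition 2.1 with a fixed number of function values, we determined the maximal order over every finitely generated real field, asymptotically in the number of derivative values. Plain interpolation attains the leading term, and unrestricted real constants do strictly better. With one function value and rational coefficients, Jarratt's case $n=2$ is the last in which Brent's order $2n$ can be reached. The extension (2.3) of (JM) to Banach spaces is optimal among such formulas up to an additive logarithmic term.
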